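# Tight Lower Bounds for One-Pass Fragmentation of Pipelined Operator Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Chekuri, Hasan and Motwani schedule a pipelined operator tree by cutting it into fragments and treating the fragments as independent jobs. Their LocalCuts algorithm chooses the cuts in one bottom-up pass and has performance ratio 3.56. We prove unconditional lower bounds for one-pass algorithms when every cut edge is paid for, and match them in three settings.

On identical processors and arbitrary trees, the best ratio is exactly 3, with or without randomization. On identical processors and monotone trees, the best ratio of a deterministic rule that sees only the current weight of a node and the weight of its edge is exactly $(3+\sqrt5)/2\approx2.618$. On processors of different speeds, the best deterministic ratio is exactly $3+2\sqrt2\approx5.828$, provided the fragments are scheduled optimally. LocalCuts attains each bound with a suitable parameter.

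## 1 Introduction

In *Pipelined Operator Tree* (POT) scheduling, the operators of a query are assigned to processors. A processor pays for its own operators and for each edge that joins them to operators elsewhere. The goal is to minimize the largest load.

Chekuri, Hasan and Motwani [CHM95] preprocess the tree to make it *monotone*, cut it into connected fragments, and schedule the fragments with Graham's LPT rule. Their LocalCuts algorithm works upward from the leaves. It cuts an edge when the weight accumulated beneath it exceeds $\alpha$ times the weight of the edge. They obtain a ratio of 3.56 for LocalCuts, and 2.87 for the more elaborate BoundedCuts.

LocalCuts settles the edge above a subplan without looking at the rest of the plan, which suits an optimizer that builds plans bottom-up. We ask how good such a *one-pass* algorithm can be. The tight example in [CHM95] concerns a single value of $\alpha$. It leaves open whether other parameters, other rules, memory or randomness would help.

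The following table gives our answers. Ratios are suprema over all machines, and the lower bounds are approached as the number of processors grows.

| Processors | Trees | Class of algorithms | Best ratio | Attained at |
|---|---|---|---|---|
| identical | monotone | deterministic memoryless | $(3+\sqrt5)/2$ | $\alpha=\sqrt5$ |
| identical | arbitrary | one-pass, even randomized | $3$ | $\alpha=2$ |
| different speeds | monotone or arbitrary | deterministic one-pass | $3+2\sqrt2$ | $\alpha=1+\sqrt2$ |

The lower bounds allow the algorithm to know the machine in advance, compute without limit, and schedule its fragments optimally. They assume that a cut edge is always paid for, which is the accounting used in the analysis of [CHM95]. The first two upper bounds use LPT. The third uses an optimal schedule of the fragments, or loses a factor $1+\epsilon$ in polynomial time. By the first row, LocalCuts with the right parameter has a better guarantee than BoundedCuts.

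POT scheduling originates in [HM94]. Polynomial-time approximation schemes were found later for identical processors [Che98, SW00]. They examine the whole tree before choosing cuts, and our upper bounds do not compete with them. Our lower bounds measure what is lost by deciding earlier. To our knowledge, they are the first lower bounds for a class of fragmentation algorithms.

Termehchy and Ghodsi [TG03] gave approximation algorithms for POT on processors of different speeds. Early commitment has also been studied without communication costs, for grouping jobs before the machine is known [SZ20, EHM+20] and for partitioning a sequence online [KT17].

Section 2 defines the model, and Section 3 develops the method behind our upper bounds. Sections 4, 5 and 6 prove the three rows of the table. Section 7 lists open problems.

## 2 A Model for One-Pass Fragmentation

### 2.1 Problem Definition and Prior Results

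Let $T=(V,E)$ be a rooted tree. Node $v$ has weight $t_v\ge0$, and the edge from $v$ to its parent has weight $c_v\ge0$. At the root we put $c_v=0$. For $S\subseteq V$, let $t(S)=\sum_{v\in S}t_v$, and let $\mathrm{cost}(S)$ be $t(S)$ plus the weight of the edges with exactly one end in $S$.

**Definition 1** *A* schedule *divides $V$ among $p$ processors. The* load *of a processor is the cost of its set, and the* response time *$L$ is the largest load. The least possible response time is $L_{\rm OPT}$.*

**Definition 2** *An edge is* worthless *if, at one of its ends, its weight is at least the weight of that node plus the weights of the node's other edges. A tree with no worthless edge is* monotone.

The GreedyChase procedure of [HM94] makes a tree monotone by collapsing worthless edges, without changing $L_{\rm OPT}$. Whether an edge is worthless depends on what lies above it, so this procedure is not a bottom-up pass.

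In a monotone tree, adding a neighbor to a connected set raises its cost. This gives the following bound.

**Lemma 1** [HM94] *In a monotone tree, $\mathrm{cost}(\{v\})\le L_{\rm OPT}$ for every node $v$.*

A *fragmentation* marks each edge as *cut* or *collapsed*. Its *fragments* are the components formed by the collapsed edges. Each fragment $F$ is scheduled as an independent job of weight $\mathrm{cost}(F)$, so a cut edge is paid for wherever its ends are placed. Lower bounds need some such convention, since otherwise an algorithm could cut every edge and leave the whole problem to the scheduler. Our upper bounds remain valid if co-located fragments are refunded for the edge between them.

### 2.2 One-Pass Algorithms

**Definition 3** *A* one-pass *algorithm is told the machine and then receives the nodes one at a time, each after its children. With node $v$ it learns $t_v$, $c_v$ and the children of $v$. It must then cut or collapse the edge above $v$, irrevocably. Its fragments are scheduled after the root has arrived.*

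The *performance ratio* is the supremum of $L/L_{\rm OPT}$ over all inputs. For a randomized algorithm we use $\mathbf E[L]/L_{\rm OPT}$, with the input fixed before the coins are tossed.

We say that $v$ is cut or collapsed according to the fate of the edge above it. The root counts as cut. Define

$$x_v=t_v+\sum_{j\text{ child of }v}z_j,\qquad z_v=\begin{cases}c_v&\text{if $v$ is cut,}\\ x_v&\text{if $v$ is collapsed.}\end{cases}$$

Thus $x_v$ is the current weight of $v$, and $z_v$ is what $v$ passes to its parent. The fragment containing $v$ weighs at least $x_v$. If $v$ is cut, that fragment weighs exactly $M_v=x_v+c_v$. In a monotone tree, induction from the leaves gives $z_v\ge c_v$.

Let $S$ be a connected set with top node $r$, and let $J(S)$ be the set of nodes outside $S$ whose parents are in $S$. Summing the definition of $x_v$ gives

$$\sum_{v\in S}(x_v-z_v)=t(S)+\sum_{j\in J(S)}z_j-z_r. \tag{1}$$

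**Definition 4** *A* memoryless rule *is a deterministic one-pass algorithm whose decision at $v$ depends only on $x_v$, $c_v$ and $p$. For $\alpha>1$,* LocalCuts$(\alpha)$ *is the rule that cuts $v$ when $x_v>\alpha c_v$.*

LocalCuts$(\alpha)$ guarantees $z_v\le\min\{x_v,\alpha c_v\}$. Throughout, we write

$$K(a)=\frac{a+1}{a-1}=1+\frac2{a-1}.$$

Some of our constructions use zero weights for convenience. They are finite, so replacing zero by a sufficiently small positive number preserves monotonicity and changes the ratios negligibly.

## 3 Large Fragments: Our Approach

The analysis in [CHM95] bounds the total weight of all fragments and then loses a factor of two in LPT. But LPT wastes space only when its jobs are large. We will show that large fragments either keep the total weight below its worst-case bound or force the optimal schedule to pay for communication.

In the upper bounds of Sections 3–5 we scale so that $L_{\rm OPT}=1$. Let $Y(s)$ be the total weight of the fragments that weigh at least $s$.

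**Lemma 2** *Suppose that every fragment weighs at most $A$, and that $Y(s)\le p(K-\gamma s)$ for $0<s\le s_0$, where $K,\gamma>0$ and $s_0\ge K/(1+\gamma)$. Then LPT gives*
$$L\le\max\{A,\ K,\ 2K/(1+\gamma)\}.$$

**Proof:** LPT [Gra69] takes jobs in decreasing order of weight and gives each to a least loaded processor. Ignore jobs of weight zero, and let $s$ be the weight of the last job on a busiest processor. If that job is alone, then $L\le A$.

Otherwise $L-s\ge s$. When the job was placed, every processor already held load at least $L-s$, made up of jobs of weight at least $s$. Hence $Y(s)>p(L-s)\ge ps$.

For $s'=\min\{s,s_0\}$ we get $ps'<Y(s')\le p(K-\gamma s')$. So $s'<K/(1+\gamma)\le s_0$, which means $s'=s$. It follows that $L<K+(1-\gamma)s$. On the interval $0\le s\le K/(1+\gamma)$, this affine function has end values $K$ and $2K/(1+\gamma)$. ∎

To bound $Y(s)$ for LocalCuts$(\alpha)$, we refine the credit argument of [CHM95, Lemma 6] by recording the unused credit. Fix $s>0$ and put $K=K(\alpha)$.

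**Definition 5** *Node $v$ is* large *if it is cut and $M_v\ge s$. Its* slack *is $\sigma_v=x_v-z_v-M_v/K$ if it is large, and $\sigma_v=x_v-z_v$ otherwise.*

For a large node, $\sigma_v=2(x_v-\alpha c_v)/(\alpha+1)$. Thus all slacks are nonnegative, and

$$\frac{2M_v}{\alpha+1}=\sigma_v+2c_v\qquad\text{for large }v. \tag{2}$$

Fix an optimal schedule, and call the connected components of its processors' sets *blocks*. Every block costs at most 1. The costs of all blocks sum to $t(V)+C_{\rm OPT}\le p$, where $C_{\rm OPT}$ is twice the weight of the edges between blocks.

**Lemma 3** *Suppose that $\sigma(V)+C_{\rm OPT}$ can be divided among the blocks so that each block $S$ receives $\lambda(S)\ge\eta\,\mathrm{cost}(S)$, where $\eta\le1$. Then $Y(s)\le K(1-\eta)p$.*

**Proof:** By (1), $\sum_{v\in V}(x_v-z_v)=t(V)$. Therefore
$$Y(s)/K=t(V)-\sigma(V)=\sum_S\big(\mathrm{cost}(S)-\lambda(S)\big)\le(1-\eta)p.\qquad∎$$

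## 4 Monotone Trees

We first find the exact ratio of LocalCuts in its original setting. The examples that establish it also limit every other memoryless rule.

**Lemma 4** *On a monotone tree,* LocalCuts$(\alpha)$ *satisfies*
$$Y(s)\le p\Big(K(\alpha)-\frac{4s}{\alpha^2-1}\Big)\qquad\text{for }0<s\le\frac{\alpha+1}2.$$

**Proof:** Let $S$ be a block with top node $r$. We claim that
$$\sigma(S)+(\alpha+1)c_r\ge\frac{2s}{\alpha+1}\,\mathrm{cost}(S). \tag{3}$$

Suppose $S$ has no large node. Then (1), together with $z_j\ge c_j$ and $z_r\le\alpha c_r$, gives $\sigma(S)\ge\mathrm{cost}(S)-(\alpha+1)c_r$. This implies (3), because $2s\le\alpha+1$.

Otherwise, choose a large $v\in S$ with no large proper ancestor in $S$. Consider a child $u$ and its parent $w$ on the path from $v$ to $r$. Their edge is not worthless, so $t_w$ and the other child edges of $w$ together weigh at least $c_u-c_w$. Hence $x_w\ge z_u+c_u-c_w$. Since $w$ is not large, this says
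$$z_u+c_u\le\sigma_w+z_w+c_w.$$
Summing along the path gives $2c_v\le\sigma(S)-\sigma_v+(\alpha+1)c_r$. By (2), the left side of (3) is then at least $2s/(\alpha+1)$. Since $\mathrm{cost}(S)\le1$, the claim follows.

Now give $S$ the share $\lambda(S)=\sigma(S)+2c_r$. This is at least $2/(\alpha+1)$ times the left side of (3). So Lemma 3 applies with $\eta=4s/(\alpha+1)^2<1$. ∎

The next lemma supplies three examples. The first is essentially the star of [CHM95]. The third places a cheap edge just above each edge that the rule cuts.

**Lemma 5** *Let $p\ge3$, and consider a memoryless rule on monotone trees, followed by any scheduler.*

1. *If the rule collapses whenever $x_v/c_v=g$, for some $g>1$, then its ratio is at least $g\big/\big(1+\frac{g+1}p\big)$.*
2. *If it cuts at some pair $(x_v,c_v)$ with $x_v/c_v=a>1$, then its ratio is at least $K(a)$.*
3. *If both hold with $g<a$, then its ratio is at least*
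$$\frac{2(a+1)}{a-1+\frac4{g+1}+(a-g)+\frac{2(g+1)}p}.$$

**Proof:** In parts 2 and 3, choose the unit of weight so that the given pair is $(a,1)$.

A *bundle of width $w$* consists of $p$ leaves of weight $gw/p$, attached to one node by edges of weight $w/p$. The rule collapses these leaves and adds $gw$ to that node. A competing schedule can place one leaf on each processor. The bundle then costs each processor at most $(g+1)w/p$, and costs the node's processor at most $w$ more.

*Part 1.* Take a root of weight 0 with a bundle of width 1. The rule produces one fragment of weight $g$, whereas $L_{\rm OPT}\le1+(g+1)/p$.

*Part 2.* Take a path of $np$ nodes with unit edges, rooted at one end. The two ends weigh $a$ and the other nodes weigh $a-1$. This path is monotone. Every edge is cut and every fragment weighs $a+1$, so $L\ge n(a+1)$. Giving $n$ consecutive nodes to each processor shows that $L_{\rm OPT}\le n(a-1)+2$. Let $n\to\infty$.

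*Part 3.* Choose $e$ with $2/(g+1)<e<1$, and take the path

$$u_1\overset{1}{-}v_1\overset{e}{-}u_2\overset{1}{-}v_2\overset{e}{-}\cdots\overset{1}{-}v_{p-1}\overset{e}{-}u_p\overset{1}{-}y,$$

rooted at $u_p$. Give each $u_i$ weight $a-ge$, each $v_i$ weight $ge-1$, and $y$ weight $a-g$. Attach a bundle of width $e$ to $u_1$ and a bundle of width 1 to $y$.

The unit edges are not worthless, because
$$1<(a-ge)+e,\qquad 1<(ge-1)+e,\qquad 1<(a-g)+1.$$
Every other edge is lighter than a neighboring edge or a leaf at each of its ends. So the tree is monotone.

For $i<p$, the rule finds $x_{u_i}=a$ and cuts, then finds $x_{v_i}=ge$ and collapses. It also finds $x_y=a$ and cuts. At the root, $x_{u_p}=a+1$. There are thus $p+1$ fragments of weight $a+1$, and $L\ge2(a+1)$.

A competing schedule gives $\{u_i,v_i\}$ to processor $i<p$, at cost $a-1+2e$. It gives $\{u_p,y\}$ to processor $p$, at cost
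$$e+(a-ge)+(a-g)+1<a-1+2e+(a-g).$$
The leaves add at most $2(g+1)/p$ to each load. Let $e$ decrease to $2/(g+1)$. ∎

**Theorem 1** *On monotone trees and identical processors,* LocalCuts$(\alpha)$ *followed by LPT has performance ratio exactly*
$$\rho(\alpha)=\max\Big\{\alpha,\ \frac{\alpha+1}{\alpha-1},\ \frac{2(\alpha+1)^2}{\alpha^2+3}\Big\}.$$
*The minimum is $\rho(\sqrt5)=(3+\sqrt5)/2$. Moreover, every memoryless rule, followed by any scheduler, has ratio at least $(3+\sqrt5)/2-O(1/p)$ on monotone trees with $p$ processors.*

**Proof:** By Lemma 1, every fragment has $M_v\le\alpha\,\mathrm{cost}(\{v\})\le\alpha$. With $\gamma=4/(\alpha^2-1)$ we have
$$\frac{K(\alpha)}{1+\gamma}=\frac{(\alpha+1)^2}{\alpha^2+3}\le\frac{\alpha+1}2.$$
Lemmas 2 and 4 therefore give the upper bound $\rho(\alpha)$. Lemma 5 matches its three terms if we take $g=\alpha$, let $a$ decrease to $\alpha$, and let $p\to\infty$.

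The second term of $\rho$ is decreasing, and the third is increasing on $(1,3]$. At $\alpha=\sqrt5$ both equal $(3+\sqrt5)/2$, which exceeds $\sqrt5$. For $\alpha>3$ the first term exceeds 3. This locates the minimum.

For a general rule and fixed $p\ge3$, let $\alpha\in[1,\infty]$ be the infimum of $x/c$ over the pairs with $x>c>0$ at which the rule cuts. The rule collapses at every ratio $g$ with $1<g<\alpha$. We apply Lemma 5 as follows.

- If $\alpha\le\sqrt5$, use part 2 with $a\to\alpha$.
- If $\sqrt5<\alpha\le3$, use part 3 with $g<\alpha\le a$, both tending to $\alpha$.
- If $\alpha>3$, use part 1 with $g=3$.

Each case gives the stated bound. ∎

## 5 Arbitrary Trees

We now drop the preprocessing, so that all cuts are chosen in a single pass over the input.

### 5.1 The Upper Bound

**Theorem 2** *On arbitrary trees and identical processors,* LocalCuts$(2)$ *followed by LPT has performance ratio at most 3.*

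**Proof:** Let $v$ be cut, and let $S'$ consist of $v$ and its descendants in the same block. Apply (1) to $S'$ and drop the nonnegative terms $x_u-z_u$ with $u\ne v$. This gives
$$x_v\le t(S')+\sum_{j\in J(S')}2c_j\le2,$$
because the edges above the nodes of $J(S')$ all leave the block. Also $c_v\le x_v/2$. Hence $M_v\le3$.

Next fix $0<s\le2$. Put $c'_v=\min\{c_v,z_v\}$, so that $c'_v\le z_v\le2c'_v$. For a block $S$ with top node $r$, let $d(S)$ be the sum of $c_j-c'_j$ over $j\in J(S)\cup\{r\}$, and let
$$\lambda(S)=\sigma(S)+2c'_r+d(S).$$
These shares sum to $\sigma(V)+C_{\rm OPT}$.

If $S$ has no large node, then (1) gives
$$\mathrm{cost}(S)=t(S)+\sum_{j\in J(S)}c'_j+c'_r+d(S)\le\sigma(S)+z_r+c'_r+d(S)\le\tfrac32\lambda(S).$$

Otherwise, choose a large $v\in S$ with no large proper ancestor in $S$. For a child $u$ and its parent $w$ on the path from $v$ to $r$, we have $z_u\le x_w=\sigma_w+z_w$. Summing gives $c_v\le\sigma(S)-\sigma_v+z_r$. By (2),
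$$s/3\le\sigma_v/2+c_v\le\sigma(S)+2c'_r\le\lambda(S).$$

In both cases $\lambda(S)\ge(s/3)\,\mathrm{cost}(S)$, so Lemma 3 gives $Y(s)\le p(3-s)$. Now apply Lemma 2 with $A=K=3$, $\gamma=1$ and $s_0=2$. ∎

### 5.2 A Hard Distribution

A general one-pass algorithm has no threshold $\alpha$, but we can extract an effective threshold $\beta$ by showing it many paths. If $\beta$ is small, the algorithm pays too much for communication. If $\beta$ is large, we join the paths into stars and offer an edge above each star. Cutting that edge creates a fragment about $\beta+1$ times heavier than the optimal response time. Collapsing it raises the threshold, which can happen only a bounded number of times.

A *piece* is a subtree that has been presented, together with the edge above its top node $v$. Its *yield* is $z_v/c_v$. A later node *adopts* the piece by becoming the parent of $v$.

Fix a large integer $k$. Put $H=k^2$, $a_i=k^{4i}$ and $D_i=(1+1/k)a_i$. Define
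$$q_0=\frac1{2k^3},\qquad q_i=\frac1{2i}\min_{j<i}(q_j/2)^{D_i}\quad(1\le i\le H).$$

**Level 0.** Present $n_0=kp$ paths in turn, each from the bottom up. Their numbers of nodes are independent and uniform on $\{1,\dots,k^2\}$. Every node has an edge of weight 1 above it. The bottom node weighs $1+1/k$ and the others weigh $1/k$. Each path is a piece of level 0. The algorithm must decide on an edge before learning whether the path continues.

**Level $i$, for $1\le i\le H$.** For each $j<i$, present $g_i$ *hubs of type $j$*. Such a hub has weight 0 and an edge of weight $a_i$ above it. It adopts $D_i/a_j$ pieces of level $j$, drawn one by one, uniformly among those not yet adopted. The subtrees under these $n_i=ig_i$ hubs are the pieces of level $i$.

**The tree $I_i$.** Stop after level $i$. Give each unadopted piece its own parent, called a *cap*. A cap weighs 2 above a path and 0 above a hub. Join the caps by edges of weight 0 to a root of weight 1.

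The numbers $q_i$ do not depend on the $g_i$ or on $p$. We choose $g_H,g_{H-1},\dots,g_1$ and then $p$, in this order, each sufficiently large. In particular we require
$$\sum_{i>j}g_iD_i\le\frac{q_jn_j}2\quad\text{for all }j,\qquad\sum_{i\ge1}n_i\le p. \tag{4}$$

We use one standard fact. Suppose each of $n$ trials succeeds with probability at least $q>0$, conditional on the past. Then at least $qn/2$ trials succeed, with probability tending to 1 as $n\to\infty$. This follows by comparison with a binomial variable.

Fix a deterministic one-pass algorithm. It behaves identically on the common prefixes of $I_0,\dots,I_H$. Let $\beta$ be the largest $b\in\{1,1+1/k,\dots,5\}$ such that at least $q_0n_0$ paths have yield at least $b$. The value $b=1$ always qualifies. All constants hidden in $O(\cdot)$ below are absolute.

### 5.3 The Lower Bound

**Lemma 6** *With probability at least $1-1/k$, either $\beta=5$ or the ratio on $I_0$ is at least $(1-O(1/k))\,K(\beta+1/k)$.*

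**Proof:** Call a path *$b$-high* if some node on it has $z_v\ge b$. Conditional on everything up to the first such node, the path ends at that node with probability at least $1/k^2$. So for large $p$, the following both hold with probability at least $1-1/k$.

- For each $b$ in the grid, if at least $p$ paths are $b$-high, then at least $p/(2k^2)=q_0n_0$ paths have yield at least $b$.
- The total number $N$ of path nodes is at least $pk^3/3$.

Assume these, and assume $\beta<5$. Then fewer than $p$ paths are $(\beta+1/k)$-high. Together they contain at most $pk^2\le3N/k$ nodes.

A run of $h$ consecutive collapses produces $z_v\ge1+h/k$. Hence every other path has a cut among any $\ell=k(\beta-1)+1\le4k$ consecutive nodes. The number of cuts is therefore at least
$$\frac{N-3N/k-4kn_0}{\ell}\ge\Big(1-\frac{15}k\Big)\frac N\ell.$$
Each cut adds 2 to the total weight, so
$$L\ge\Big(1-\frac{15}k\Big)\frac N{kp}\Big(1+\frac{2k}\ell\Big)=\Big(1-\frac{15}k\Big)\frac N{kp}\,K(\beta+1/k).$$

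A competing schedule treats each path with its cap as one job, of weight at most $k+3$. Assigning these jobs greedily and then adding the root gives
$$L_{\rm OPT}\le\frac{N/k+3n_0}p+k+4=\frac N{kp}+4k+4.$$
Since $N/(kp)\ge k^2/3$, the lemma follows. ∎

**Lemma 7** *With probability at least $1-1/k$, the ratio on $I_i$ is at least $(\beta+1)/(1+2/k)$ for all but at most $3k$ of the indices $1\le i\le H$.*

**Proof:** To schedule $I_i$, give each processor $k$ paths and at most one hub, with any caps they have. This is possible by (4). A hub of level $i$ with its cap costs $D_i$, and a hub of lower level costs less. The paths and the root add at most $k(k+3)+1\le a_i/k$. Thus
$$L_{\rm OPT}(I_i)\le(1+2/k)a_i. \tag{5}$$
Call level $i$ *bad* if the algorithm's fragmentation of $I_i$ has a fragment of weight at least $(\beta+1)a_i$. It suffices to show that at most $3k$ levels are not bad.

We maintain a pair $(j,b)$, with $b\ge\beta$, such that at least $q_jn_j$ pieces of level $j$ have yield at least $b$. Initially the pair is $(0,\beta)$.

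At level $i$, call a hub of type $j$ *full* if all the pieces it adopts have yield at least $b$. By (4), each draw finds such a piece with conditional probability at least $q_j/2$. So each hub of type $j$ is full with conditional probability at least $(q_j/2)^{D_i}\ge2iq_i$. Since $g_i$ is large, at least $q_in_i$ hubs are full, except with probability $k^{-3}$. Over all levels, the probability of an exception is at most $1/k$. Assume there is none.

A full hub $v$ has $x_v\ge bD_i$. There are three cases.

- If $b\ge6$, the level is bad, because $\beta\le5$. We keep the pair.
- If some full hub is cut, its fragment weighs at least $(b+1)a_i$. The level is bad, and we keep the pair.
- Otherwise $b<6$, and every full hub is collapsed and has yield at least $b(1+1/k)$. We replace the pair by $(i,\,b(1+1/k))$.

Since $(1+1/k)^{3k}\ge8$, the third case occurs at most $3k$ times. ∎

**Theorem 3** *For every $\epsilon>0$ and all sufficiently large $p$, every randomized one-pass algorithm for $p$ identical processors, followed by any scheduler, has performance ratio at least $3-\epsilon$ on arbitrary trees. On monotone trees its ratio is at least $1+\sqrt2-\epsilon$.*

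**Proof:** Present $I_0$ with probability $1/3$. Otherwise present $I_i$, with $i$ uniform on $\{1,\dots,H\}$. Fix a deterministic algorithm, and suppose the conclusions of Lemmas 6 and 7 hold.

If $\beta=5$, the trees with $i\ge1$ alone contribute $4-O(1/k)$ to the average ratio. If $\beta<5$, put $u=\beta-1+1/k>0$. The average ratio is then at least $1-O(1/k)$ times
$$\frac13\Big(1+\frac2u\Big)+\frac23(u+2)=\frac53+\frac23\Big(u+\frac1u\Big)\ge3.$$

So every deterministic algorithm has expected ratio at least $3-O(1/k)$ on this distribution. Averaging over the coins of a randomized algorithm gives a fixed input with the same bound [Yao77].

For monotone trees, let $I'_1$ be $I_1$ with each hub joined directly to the root by an edge of weight 0. Both $I_0$ and $I'_1$ are monotone: at each end of a unit edge, the node and its other edges weigh more than 1, and at each end of a zero edge they weigh more than 0. Bound (5) holds for $I'_1$, and a full hub lies in a fragment of weight at least $\beta a_1$.

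Present each of these two trees with probability $1/2$. If $\beta=5$, the average ratio is at least $5/2-O(1/k)$. Otherwise it is at least $1-O(1/k)$ times
$$\tfrac12(1+2/u)+\tfrac12(u+1)\ge1+\sqrt2.$$
The same averaging completes the proof. ∎

Bounded lookahead does not lower the bound of 3. Suppose an algorithm may delay its decision at $v$ until $h$ proper ancestors of $v$ have arrived. Insert $h$ weightless nodes above each non-root node $v$, and present them immediately after $v$. The lowest of the resulting edges keeps weight $c_v$, and the others get a weight so large that cutting one is worse than any schedule that cuts none. On these trees the algorithm gains nothing over a one-pass algorithm.

## 6 Processors of Different Speeds

Now each processor has a speed, and the response time is the largest ratio of load to speed. The upper bound follows from the same identity (1).

**Lemma 8** *For any tree and any speeds, the fragments of* LocalCuts$(\alpha)$ *can be scheduled with $L\le\alpha K(\alpha)L_{\rm OPT}$.*

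**Proof:** Place each fragment where an optimal schedule places its top node. Every cut node satisfies $M_v\le K(\alpha)(x_v-z_v)$. By (1), the fragments whose top nodes lie in a block $S$ together weigh at most
$$K(\alpha)\Big(t(S)+\sum_{j\in J(S)}\alpha c_j\Big)\le\alpha K(\alpha)\,\mathrm{cost}(S).$$
Sum over the blocks of each processor. ∎

Note that
$$\alpha K(\alpha)=3+(\alpha-1)+\frac2{\alpha-1}\ge3+2\sqrt2, \tag{6}$$
with equality at $\alpha=1+\sqrt2$.

We show that the product of the two losses is unavoidable. Collapsing small subtrees moves work from slow processors into fragments that need fast ones, at a cost of $\alpha$. Cutting those fragments then costs a further factor $K(\alpha)$.

Fix an integer $k\ge9$. In this section put
$$H=5k+1,\qquad a_i=k^{2i},\qquad b_i=1+i/k,\qquad n_i=k^{4(H-i)}.$$
For $0\le i\le H$, the machine has $n_i$ processors of *class $i$*, each of speed $(k+3)a_i$. Against a deterministic algorithm, we build the tree as follows.

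**Level 0.** Present $n_0$ leaves of weight 2, each with an edge of weight 1. All have yield at least $b_0=1$, and all count as *successes*.

**Level $i\ge1$.** Present $n_i$ paths, each from the bottom up. Every path node has an edge of weight $a_i$ above it and adopts $k$ unused successes of level $i-1$. The bottom node weighs $a_i$ and the others weigh 0. If $i<H$, end a path as a *success* as soon as its newest node has $z_v\ge b_ia_i$. End it as a *failure* if it reaches $k^2$ nodes without succeeding.

**Stopping.** If at least $n_i/k$ paths succeed, go on to level $i+1$, which needs at most $k^3n_{i+1}=n_i/k$ successes. Otherwise stop. No path succeeds at level $H$, so the process does stop. Give each unadopted piece of level $j$ a cap of weight $2a_j$. Join the caps by edges of weight 0 to a root of weight 1.

The tree is monotone. At each end of an edge of weight $a_j$, the node and its other edges weigh at least $(1+1/k)a_j$, and both ends of every zero edge have positive weight.

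Also $L_{\rm OPT}\le1$. Give each path of level $i$, with its cap if it has one, its own processor of class $i$. Its load is at most $a_i+k^3a_{i-1}+2a_i=(k+3)a_i$. The leaves, their caps and the root fit on class 0.

**Lemma 9** *Each fragment that meets a failed path of level $i$ weighs at least $a_i$. Together these fragments weigh at least $\big(3+2\sqrt2-O(1/k)\big)ka_i$.*

**Proof:** Scale so that $a_i=1$, and put $b=b_{i-1}\in[1,6]$. Each path node receives at least $b/k$ from the pieces it adopts. By induction, $x_v\ge1$ and $z_v\ge1$ along the path. This proves the first claim.

Suppose $h$ path nodes are cut, and let $r$ be the top node. Applying (1) to the path gives
$$\sum_{v\text{ cut}}(x_v-1)+z_r\ge1+kb.$$
If $r$ is cut then $z_r=1$. Otherwise $r$ lies in one further fragment, of weight at least $z_r$. In either case the fragments weigh at least
$$\sum_{v\text{ cut}}(x_v+1)+(z_r-1)\ge kb+2h.$$
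If $i=H$, then $b=6>3+2\sqrt2$ and we are done.

Let $i<H$. A run of $m$ consecutive collapses produces $z_v\ge1+mb/k$, which must be less than $b_i=b+1/k$. Hence $m+1\le\ell$, where $\ell=(k/b)(b-1+7/k)$. The path has $k^2$ nodes, so $h\ge k^2/\ell-1$. Using (6) with $\alpha=b+7/k$,
$$kb+2h\ge kb\,K(b+7/k)-2\ge\frac{(3+2\sqrt2)\,k}{1+7/k}-2.\qquad∎$$

**Theorem 4** *For every $\epsilon>0$ there is a machine with processors of different speeds on which every deterministic one-pass algorithm, followed by any scheduler, has ratio at least $3+2\sqrt2-\epsilon$, even on monotone trees.* LocalCuts$(1+\sqrt2)$*, followed by an optimal schedule of its fragments, has ratio at most $3+2\sqrt2$ on all trees and machines.*

**Proof:** The upper bound is Lemma 8.

For the lower bound, suppose the construction stops at level $i$. At least $(1-1/k)n_i$ paths of that level fail. We may assume that all zero edges are cut, since this only splits jobs. Different failed paths then meet different fragments.

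If one of these fragments is placed on a class below $i$, then $L\ge k^2/(k+3)\ge6$. Otherwise they all run on classes $i$ and above, whose total speed is at most $(k+3)n_ia_i/(1-k^{-2})$. Lemma 9 then gives $L\ge3+2\sqrt2-O(1/k)$. Since $L_{\rm OPT}\le1$, a large enough $k$ proves the theorem. ∎

For each fixed $\epsilon>0$, independent jobs can be scheduled on processors of given speeds within a factor $1+\epsilon$ of optimal in polynomial time [HS88]. So a ratio of $3+2\sqrt2+\epsilon$ is attainable in polynomial time.

## 7 Future Work

Our bounds do not meet for general one-pass algorithms on monotone trees and identical processors. There the best ratio lies between $1+\sqrt2\approx2.414$ and $(3+\sqrt5)/2\approx2.618$. By Theorem 1, any improvement of the upper bound must use memory, further information about the subtree, or randomness.

The construction of Section 6 watches the algorithm's decisions in order to select successes. We do not know whether randomization beats $3+2\sqrt2$.

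Finally, one could let the algorithm see the whole tree but hide the number of processors until the fragments are fixed. LocalCuts never uses $p$, so a ratio of $(3+\sqrt5)/2$ is attainable on identical processors. The best constant in that model is open.
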